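# On Sauer's lemma under an arbitrary constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

A constrained version of Sauer's lemma bounds the number of Boolean functions with a given property in a class of VC-dimension $d$. We determine how strong such a bound can be in terms of the fraction of all functions on $n$ points that have the property. If this fraction is at least $1/\binom nt$, where $t\le n/2$, and if $(\ln n)^4\le d\le n$, then the property holds throughout some class of VC-dimension at most $d$ and cardinality at least $(cn/(d+t))^d$. This is optimal up to the absolute constant $c$. For a random property, with $d+t=o(n)$ in addition, we find the base of the exponential asymptotically. For fixed $d$ we obtain two exact thresholds. Sauer's bound is asymptotically attained under every property of density at least $\alpha$ if and only if $n\alpha\to\infty$, and its order $n^d$ is attained under every such property if and only if $\alpha\ge n^{-O(1)}$.

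**Keywords:** Boolean functions, VC-dimension, Sauer's lemma, spread families, packing

## 1 Introduction

We identify a Boolean function on $[n]=\{1,\dots,n\}$ with the set on which it equals 1, and write $2^{[n]}$ for the collection of all such functions. The *trace* of a class $\mathcal H\subseteq 2^{[n]}$ on $R\subseteq[n]$ is $\mathcal H_{|R}=\{W\cap R:W\in\mathcal H\}$. The set $R$ is *shattered* if $|\mathcal H_{|R}|=2^{|R|}$, and $VC(\mathcal H)$ is the largest size of a shattered set. Our starting point is the classical bound of [19, 20, 21].

**Lemma 1 (Sauer's Lemma)** *If $VC(\mathcal H)\le d$ then $|\mathcal H|\le\mathbb S(n,d)\equiv\sum_{i=0}^d\binom ni$.*

Often one needs to count only those members of $\mathcal H$ that have some property $\mathcal P\subseteq2^{[n]}$. The best bound on their number is
$$\mathbb S_{\mathcal P}(n,d)\equiv\max\{|\mathcal H|:\mathcal H\subseteq\mathcal P,\ VC(\mathcal H)\le d\}.$$
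Ratsaby [16, 17] studied such bounds for smoothness properties, motivated by the search spaces of learning algorithms. In [17] the property is that of having long runs, and the dimension is that of the class of difference functions. Each term of $\mathbb S(n,d)$ is there multiplied by an estimate of the probability that a random sequence has the required runs. Related constraints that have been studied are constant weight [7], being an antichain [8] and large minimum distance [10, 12]. For the last of these, Haussler [10] proved that if $VC(\mathcal H)\le d$ and any two members of $\mathcal H$ differ in at least $\Delta$ points, where $1\le\Delta\le n$, then
$$|\mathcal H|\le e(d+1)(2en/\Delta)^d.\tag{1}$$

Each of these works treats one constraint. The form of the bound in [17] raises a question about all of them: how much can a property of a given probability take away from Sauer's bound? Call $|\mathcal P|/2^n$ the *density* of $\mathcal P$. A random translate of a Hamming ball shows that $\mathbb S_{\mathcal P}(n,d)\ge\alpha\,\mathbb S(n,d)$ when the density is $\alpha$. We know of no better general bound in the literature. Adding functions greedily need not help, since even without a constraint there are maximal classes of dimension $d\ge2$ with at most $4^{d+1}$ members [6].

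We show that the true loss is far smaller than the factor $\alpha$. At density $1/\binom nt$, and for $d\ge(\ln n)^4$, the worst property divides Sauer's bound by $\binom{d+t}t$ rather than by $\binom nt$, up to a factor $e^{O(d)}$. Thus error-correcting codes are essentially the most restrictive properties of their density, and (1) has a converse inside every large family.

The classes are built as the leaves of a random tree, in which related leaves share most of their points. The decomposition used at each node is the spread approximation procedure of Kupavskii and Zakharov [14], which builds on [1]; see also the density-restoring partitions of [9]. The upper bounds start from the weighted edge count in Haussler's proof of (1). Section 2 states the results and Sections 3–5 prove them.

## 2 Main Results

For $0<\alpha\le1$ define
$$\mathfrak m(n,d,\alpha)\equiv\min\{\mathbb S_{\mathcal P}(n,d):|\mathcal P|\ge\alpha2^n\}.$$
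This is the strongest bound that a constrained Sauer lemma can give for a property of density at least $\alpha$.

**Theorem 1** *There are absolute constants $c,C>0$ such that for all integers $1\le d\le n$ and $0\le t\le n/2$ with $d\ge(\ln n)^4$,*
$$\left(\frac{cn}{d+t}\right)^d\le\mathfrak m\left(n,d,\binom nt^{-1}\right)\le\left(\frac{Cn}{d+t}\right)^d.$$

For example, take $d=\lceil(\ln n)^4\rceil$ and $\alpha=e^{-\sqrt n}$. For large $n$ the bound $\alpha\,\mathbb S(n,d)$ is less than 1, whereas $\mathfrak m(n,d,\alpha)=(\Theta(\sqrt n\ln n))^d$. Some lower bound on $d$ is necessary in Theorem 1; see the remark in Section 3.5.

For fixed $d$ we locate the densities at which Sauer's bound loses its leading constant and its order.

**Theorem 2** *Fix integers $d,k\ge1$, let $\alpha=\alpha(n)$, and let $n\to\infty$.*

*(a) If $n^k\alpha\to\infty$ then $\mathfrak m(n,d,\alpha)\ge(1-o(1))\binom nd\big/\binom{dk}d$.*

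*(b) $\mathfrak m(n,d,\alpha)=(1-o(1))\,\mathbb S(n,d)$ if and only if $n\alpha\to\infty$.*

*(c) $\mathfrak m(n,d,\alpha)=\Omega(n^d)$ if and only if $\alpha\ge n^{-O(1)}$.*

*(d) If $n^k\alpha\to\infty$ and $\alpha\le(2n)^{1-k}$ then $\mathfrak m(n,1,\alpha)=(1+o(1))n/k$.*

It follows that Sauer's lemma predicts the number of classes of dimension $d$ needed to exhaust any sufficiently dense search space.

**Corollary 1** *Fix $d\ge1$ and let $\mathcal P$ have density $\alpha$, where $n\alpha\to\infty$. The least number of classes of VC-dimension at most $d$ that partition $\mathcal P$ is $(1+o(1))|\mathcal P|/\binom nd$.*

For a typical property the constants in Theorem 1 can be identified.

**Theorem 3** *Let $d\ge(\ln n)^4$, $t\ge0$ and $d+t=o(n)$. Let $\mathcal P$ contain each function independently with probability $1/\binom nt$. Then, with probability tending to 1,*
$$\mathbb S_{\mathcal P}(n,d)=e^{o(d)}\binom nd\Big/\binom{d+t}d.$$

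When $d=o(t)$ the right side is $((1+o(1))n/t)^d$. In particular the factor $(2e)^d$ of (1) does not appear.

Passing from a function to its difference function is a bijection of $2^{[n]}$. Hence all these results also hold when dimension is measured on the difference class, as in [17].

Throughout, $\eta(p)=-p\ln p-(1-p)\ln(1-p)$. For a family $\mathcal G$ we write $\mathcal G[S]=\{W\in\mathcal G:S\subseteq W\}$.

## 3 Proof of Theorem 1

The proof is divided into five steps. The first is also used for Theorem 2.

### 3.1 Refining a cone

Fix $w\le n/2$. A *cone* is a pair $(K,\mathcal G)$, where $\mathcal G$ is a nonempty family of $w$-subsets of $[n]$, all containing $K$. Its *rank* is $a=w-|K|$. Its *density* is $|\mathcal G|/\binom{n-w+a}a$, which is at most 1.

**Lemma 2** *Let $(K,\mathcal G)$ have rank $a$ and density $\gamma$. Let $1\le b\le a$ and $g\ge1$ be integers, let $\lambda>1$ and $0<\beta<1/2$, and put $\rho=\lambda b/(n-w)$. Draw $W$ uniformly from $\mathcal G$, and then a uniform $b$-subset $B$ of $W\setminus K$. There is a rule which, given $(W,B)$, fails with probability at most $2\beta$ and otherwise returns a cone $(K',\mathcal G')$ with $W\setminus B\subseteq K'$ and $W\in\mathcal G'\subseteq\mathcal G$, such that:*

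*(i) given the returned cone, $W$ is uniform on $\mathcal G'$;*

*(ii) $|\mathcal G'[S]|\le\rho^{|S|}|\mathcal G'|$ whenever $S\cap K'=\emptyset$ and $g$ divides $|S|$;*

*(iii) the returned cone has rank $a'\equiv b\pmod g$ and density at least $\beta^2\gamma\lambda^{b-a'}$.*

*Proof:* Put $K_0=W\setminus B$. There are $N=\binom{n-w+a}{a-b}$ candidates for $K_0$. A candidate for which $(K_0,\mathcal G[K_0])$ has density $\gamma_0$ occurs with probability
$$\frac{|\mathcal G[K_0]|}{|\mathcal G|\binom ab}=\frac{\gamma_0}{\gamma N}.$$
The rule fails if $\gamma_0<\beta\gamma$, which has probability at most $\beta$.

Otherwise start with $\mathcal R=\mathcal G[K_0]$ and repeat the following step while $|\mathcal R|\ge\beta|\mathcal G[K_0]|$, making choices that depend only on $K_0$. Take a largest set $E$, disjoint from $K_0$ and of size divisible by $g$, with $|\mathcal R[E]|\ge\rho^{|E|}|\mathcal R|$. The empty set qualifies, so $E$ exists. Record the cone $(K_0\cup E,\mathcal R[E])$ and remove its members from $\mathcal R$.

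Return the recorded cone that contains $W$, and fail if there is none. Given $K_0$, the set $W$ is uniform on $\mathcal G[K_0]$. This proves (i) and bounds the probability of the second failure by $\beta$. The maximality of $E$ gives (ii). Finally $a'=b-|E|$, and (iii) follows from
$$\binom{n-w+b}b\Big/\binom{n-w+a'}{a'}\ge\left(\frac{n-w}b\right)^{|E|}.\qquad\square$$

We call the returned cone a *refinement*. Suppose that we refine several times in succession and then draw a uniform member of the last cone. By (i), the same joint distribution results if we first draw $W$ uniformly from the initial cone and keep it throughout, drawing only a fresh $B$ at each step. We use this description repeatedly.

To begin the process, let $\mathcal P$ have density at least $\alpha$. Taking the symmetric difference of all its members with a fixed set does not change $\mathbb S_{\mathcal P}(n,d)$. By averaging over that set, we may assume that $\mathcal P$ contains at least $\alpha\binom nw$ sets of size $w$. With $K=\emptyset$ these form the *initial cone*, whose density is at least $\alpha$.

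### 3.2 The random tree

Let $\mathcal P$ have density at least $1/\binom nt$, and put $s=d+t$ and $m=n/s$. By decreasing $c$ we may assume that $m$ exceeds any given absolute constant. Then $n$ and $d$ are also large, and $\binom nt\le\binom ns\le m^{2s}$. For $i\ge1$ set
$$b_i=12\cdot4^is,\qquad\lambda_i=m^{2^{-i-2}}.$$
Let $L$ be the least index with $\lambda_L\le16$. Then $2^L\le\ln m$, so $w\equiv b_L\le n/2$. For $i\le L$,
$$\rho_i\equiv\frac{\lambda_ib_i}{n-w}\le\frac{24\cdot4^i\lambda_i}m\le m^{-1/2}.\tag{2}$$

Put $q=\lfloor d/\ln n\rfloor$ and $d_0=d+1-2q$, so that $(d+1)/2\le d_0\le d$. Define the absolute constants
$$\kappa_i=\frac{e^{\eta(2^{-i})}\,4^{2^{-i}}}{1-2^{-i-1}},\qquad\kappa=\prod_{i\ge1}\kappa_i<\infty,\qquad\theta=\frac1{768\kappa}.$$
Let $M_0=1$, and for $1\le i\le L$ let $M_i$ be the largest power of 2 not exceeding $(\theta m/\lambda_i)^{d_0}$. Since $m$ is large, $M_0\le M_1\le\dots\le M_L$.

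Consider the tree with root at level $L$ in which each node at level $i\ge1$ has $M_i/M_{i-1}$ children. We label it from the top down, always refining with $g=1$ and $\beta=1/n$.

- The root receives any refinement of the initial cone with parameters $(b_L,\lambda_L)$.
- A node $v$ at level $1\le i<L$ receives a random refinement $(K_v,\mathcal G_v)$ of its parent's cone with parameters $(b_i,\lambda_i)$.
- A leaf $v$ receives a uniform member $W$ of its parent's cone, and we put $K_v=W$.

Siblings are labelled independently given their parent. If a refinement fails, that node and its descendants are *dead* and are disregarded.

Suppose that a node at level $i\ge1$ has rank $a$. By Lemma 2(iii) its density is at least
$$n^{-2L}m^{-2s}\lambda_i^{b_i-a}\ge m^{-3s}\lambda_i^{b_i-a}.$$
As densities are at most 1, we have $b_i-a\le12\cdot2^is$, that is,
$$a\ge(1-2^{-i})b_i.\tag{3}$$
In particular each successive refinement is defined, and all these ranks exceed $d$.

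### 3.3 Covering a fixed set

The subtree of a node includes the node itself.

**Lemma 3** *Condition on the cone of a living node $v$ at level $\ell\ge1$. Let $D$ be a $d_0$-set disjoint from $K_v$. The expected number of children of $v$ whose subtree has a leaf containing $D$ is at most $4^{-d_0}$.*

*Proof:* Call a descendant $u$ of $v$ at level $1\le i<\ell$ *heavy* if $|D\cap K_u|\ge2^{-i}d_0$. The subtree of each child being counted contains either a heavy node, or a leaf that contains $D$ and has no heavy ancestor. We count these two kinds of objects.

For a fixed node $u$ at level $i$, the set $K_u$ lies inside a uniform member of $\mathcal G_v$. By Lemma 2(ii) and (2), $u$ is heavy with probability at most
$$2^{d_0}\rho_\ell^{2^{-i}d_0}\le(2\lambda_i^{-2})^{d_0}.$$
There are $M_\ell/M_i\le2\lambda_i^{d_0}$ such nodes, and $\lambda_i>16$. So the expected number of heavy nodes, over all levels, is at most $2L\cdot8^{-d_0}$.

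Now fix a leaf below $v$. Draw its set $W$ first, followed by the sets $B_{\ell-1},\dots,B_1$ that produce its ancestors. We have $\mathbb P(D\subseteq W)\le\rho_\ell^{d_0}$. If $D\subseteq W$ and the ancestor at level $i$ is living and not heavy, then $B_i$ contains at least $j=\lceil(1-2^{-i})d_0\rceil$ points of $D$. By (3), given the earlier choices this has probability at most
$$\binom{d_0}j\left(\frac{b_i}{(1-2^{-i-1})b_{i+1}}\right)^j\le\left(\frac{\kappa_i}4\right)^{d_0}.$$
By (2), the expected number of leaves that contain $D$ and have no heavy ancestor is therefore at most
$$M_\ell\,\rho_\ell^{d_0}\,(\kappa4^{1-\ell})^{d_0}\le(96\theta\kappa)^{d_0}=8^{-d_0}.$$
The total is at most $(2L+1)8^{-d_0}\le4^{-d_0}$. $\square$

Consider the following statement.

$(*)$ For every living internal node $v$ and every $(d+1)$-set $T$, fewer than $n$ children of $v$ have a leaf $W$ in their subtree with $|(W\cap T)\setminus K_v|\ge d_0$.

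For fixed $v$ and $T$, given the cone of $v$, the number of such children is a sum of independent indicators. By Lemma 3 its mean is at most $2^{d+1}4^{-d_0}\le1$, so it reaches $n$ with probability at most $1/n!$. As $M_L\le m^d\le2^n$, there are at most $L4^n$ pairs $(v,T)$.

Also, each leaf is dead with probability at most $2L/n$. We may therefore fix an outcome in which $(*)$ holds and at least $M_L/2$ leaves are living. Let $\mathcal H\subseteq\mathcal P$ be the class of sets at these leaves.

### 3.4 Bounding the dimension

**Lemma 4** $VC(\mathcal H)\le d$.

*Proof:* Suppose that a $(d+1)$-set $T$ is shattered. For each $q$-subset $E$ of $T$, mark one leaf with trace $T\setminus E$.

Let $v$ be a node whose subtree holds at least a fraction $n^{-L}$ of the marked leaves, and put $j=|T\cap K_v|$. The sets $E$ of these leaves all avoid $K_v$. Hence
$$n^{-L}\le\left(1-\frac j{d+1}\right)^q,\qquad\text{so}\qquad j\le\frac{(d+1)L\ln n}q\le q.\tag{4}$$
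The last inequality uses $d\ge(\ln n)^4$ and $L\le\log_2\ln n$. Every marked leaf $W$ below $v$ thus satisfies $|(W\cap T)\setminus K_v|\ge d+1-2q=d_0$. If $v$ is internal, $(*)$ shows that one of its children holds at least a fraction $1/n$ of these leaves.

Starting at the root and descending $L$ times, we reach a marked leaf to which (4) applies. At that leaf $j=d+1-q>q$, a contradiction. $\square$

### 3.5 Combining

If a set $W$ occurs at a leaf below an internal node $v$, then $|W\setminus K_v|>d$ by (3). Applying $(*)$ to a $(d+1)$-subset of $W\setminus K_v$ shows that $W$ occurs below fewer than $n$ children of $v$. So no set occurs at more than $n^L$ leaves, and
$$|\mathcal H|\ge\frac{M_L}{2n^L}\ge\frac{(\theta m/16)^{d_0}}{4n^L}\ge\left(\frac{\theta m}{16e^3}\right)^d.$$
Here we used $m^{d-d_0}\le n^{2q}\le e^{2d}$ and $4n^L\le e^d$. This proves the lower bound.

If $t\le d$, the upper bound follows from $\mathbb S(n,d)\le(en/d)^d$. If $t>d$, put $u=\lfloor t/2\rfloor$ and let $\mathcal P$ be a maximal code of minimum distance greater than $u$. Its density is at least $1/\mathbb S(n,u)$. Since $u\le n/4$ and $n\ge4$,
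$$\mathbb S(n,u)\le\tfrac32\binom nu\le\binom n{u+1}\le\binom nt.$$
By (1), $\mathbb S_{\mathcal P}(n,d)\le e(d+1)(4en/t)^d$. This completes the proof of Theorem 1.

*Remark.* The lower bound fails for each fixed $d\ge2$. Fix an integer $m\ge2^{d+3}$, and let $t=\lfloor n/m\rfloor$ and $M=2^{d+3}m$. The dual of a class of dimension at most $d$ has dimension less than $2^{d+1}$ [2]. So the matrix of $M$ functions of dimension at most $d$ has at most $M^{2^{d+1}}\le m^{2^{d+2}}$ distinct columns, and there are $O(m^{2^{d+2}n})$ such classes as $n\to\infty$. A random property with inclusion probability $2/\binom nt$ contains a given one with probability $O(m^{-2^{d+3}n})$. Hence $\mathfrak m(n,d,1/\binom nt)<2^{d+3}m$ for large $n$, which is below $(cm/2)^d$ when $m$ is large.

## 4 Proof of Theorem 2

We use two published results. The first is the Pippenger–Spencer theorem [15], in a special case of the form due to Kahn [13].

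**Lemma 5** *For every $r$ and $\epsilon>0$ there is $D_0$ such that the following holds for $D\ge D_0$. If a hypergraph has edges of size at most $r$ and degrees at most $D$, and any two vertices lie in at most one edge, then its edges can be partitioned into at most $(1+\epsilon)D$ matchings.*

The second is that a class $\mathcal A$ of VC-dimension at most $d$ has at most $d|\mathcal A|$ unordered pairs of members at distance one [10, 11]. Applying this to the level sets of a weight function, as in [10], gives the following.

**Lemma 6** *If $VC(\mathcal A)\le d$ and $\phi:\mathcal A\to[0,\infty)$, then*
$$\sum_{\{A,A'\}\subseteq\mathcal A:\ |A\triangle A'|=1}\min\{\phi(A),\phi(A')\}\le d\sum_{A\in\mathcal A}\phi(A).$$

### 4.1 A tree of depth three

Let $\mathcal P$ have density at least $\alpha$, where $n^k\alpha\to\infty$. Put
$$s=dk,\qquad\omega=\min\{n^k\alpha,\ln n\},\qquad\beta=\omega^{-1/12},\qquad w=\lceil(\ln n)^2\rceil.$$
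Fix $0<\epsilon<1/2$. We choose, in this order, a large integer $J$, a small $\delta>0$ and a large $\Lambda$. They are independent of $n$, and implied constants may depend on them.

The tree is labelled as in Section 3.2, with the following parameters.

| node | $b$ | $\lambda$ | $g$ | rank at least |
|---|---|---|---|---|
| root | $w$ | $1+\epsilon$ | $1$ | $w-O(\ln n)$ |
| upper node | $J$ | $n^{1/(2d)}$ | $1$ | $J-2s$ |
| lower node | $s$ | $(n\,\omega^{-1/(4k)})^{1/d}$ | $d$ | $d$ |

To verify the last column, note that by Lemma 2(iii) a node of rank $a$ has density at least $\omega^{1/2}n^{-k}\lambda^{b-a}$. This gives the first two entries. The rank of a lower node is a multiple of $d$, and rank zero would give density at least $\omega^{1/4}>1$.

Let $K_*$ be the set $K$ of the root. The *block* of an upper or lower node is the part of its set $K$ that is not in its parent's. A living leaf $W$ is then a disjoint union
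$$W=K_*\cup U\cup V\cup F,$$
where $U$ and $V$ are the blocks of its upper and lower ancestors. We call $F$ its *free part*. We have $d\le|F|\le s$ and $|V\cup F|\le J$. Dead nodes have empty blocks and free parts.

Along a fixed branch, draw $W$ first. Then $V\cup F$ lies in a uniform $J$-subset of the $(1-o(1))w$ points of $W\setminus K_*$. Further, $F$ lies in a uniform $s$-subset of at least $J-2s$ of those $J$ points. Choose $J\ge3s$ with $\binom Jd<(1+\epsilon)\binom{J-2s}d$. By Lemma 2(ii), for every point $x$, $d$-set $S$ and $(d+1)$-set $T$,
$$\begin{gathered}\mathbb P(x\in U)\le\frac{2w}n,\qquad\mathbb P(x\in V)\le\frac{2J}n,\qquad\mathbb P(T\subseteq F)=O(n^{-d-1}),\\ \mathbb P(S\subseteq F)\le p\equiv(1+\epsilon)^{d+1}\binom sd\Big/\binom nd.\end{gathered}\tag{5}$$
The same lemma gives, uniformly over the cones,
$$\begin{gathered}\mathbb P(x\in V\mid\text{upper cone})=O(n^{-1/2}),\qquad\mathbb P(S\subseteq F\mid\text{upper cone})=O(n^{1/2-d}),\\ \mathbb P(S\subseteq F\mid\text{lower cone})=o(n^{1-d}).\end{gathered}\tag{6}$$

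Give the root $N_1=\lceil n^{2/3}\rceil$ children and each upper node $N_2=\lceil\delta n^{1/3}\rceil$ children. Give each lower node $N_3=\lfloor\Lambda/(pN_1N_2)\rfloor=O(n^{d-1})$ leaves. For large $\Lambda$ the number $M$ of leaves satisfies $(1-\epsilon)\Lambda\le Mp\le\Lambda$.

### 4.2 Selecting the leaves

Call a living leaf *good* if:

1. $U\cup V\cup F$ meets the block of no other upper node;
2. $V\cup F$ meets the block of no other lower node;
3. no other leaf has a free part sharing $d+1$ points with $F$;
4. each $d$-subset of $F$ lies in the free parts of at most $(1+\epsilon)\Lambda$ leaves.

A leaf is dead with probability $o(1)$. Condition on the branch of a living leaf, and let $v$ be its upper ancestor. By (5) and (6), condition 1 fails with probability at most $2w^2N_1/n=o(1)$. Condition 2 fails with probability at most
$$J\left(2JN_1N_2/n+O(N_2n^{-1/2})\right)=2J^2\delta+o(1).$$
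The expected number of other leaves below $v$ whose free parts share $d$ points with $F$ is
$$N_3\cdot o(n^{1-d})+O(N_2N_3n^{1/2-d})=o(1).\tag{7}$$
Hence condition 3 fails with probability $o(1)+O(Mn^{-d-1})=o(1)$.

For a $d$-set $S$ and an upper node $v'$, let $Y_{v'}$ count the leaves below $v'$ whose free part contains $S$. Estimate (7) gives $\mathbb E\,Y_{v'}(Y_{v'}-1)=o(\mathbb EY_{v'})$. The variables $Y_{v'}$ are independent, so $\sum_{v'\ne v}Y_{v'}$ has mean at most $\Lambda$ and variance at most $2\Lambda$. By (7) and Chebyshev's inequality, condition 4 fails with probability at most
$$\binom sd\frac{2\Lambda}{(\epsilon\Lambda-1)^2}+o(1).$$
For small $\delta$ and large $\Lambda$, some outcome therefore has at least $(1-\epsilon)M$ good leaves.

Form a hypergraph with one edge for each good leaf. The edge consists of the $d$-subsets of its free part and one private vertex. By conditions 3 and 4, Lemma 5 applies with $D=(1+\epsilon)\Lambda$. Its largest matching selects at least
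$$\frac{(1-\epsilon)M}{(1+\epsilon)^2\Lambda}\ge\frac{(1-\epsilon)^2}{(1+\epsilon)^{d+3}}\binom nd\Big/\binom{dk}d\tag{8}$$
good leaves, no two of whose free parts share $d$ points.

### 4.3 Bounding the dimension

The selected leaves have two properties.

First, the free part of a selected leaf misses $K_*$ and all blocks. So any $d$ of its points lie together in no other selected leaf. In particular the selected sets are distinct.

Second, let $z$ be an upper or lower ancestor of a selected leaf $W$, and let $x$ be a point of the block of $z$. Then every selected leaf $W'$ containing $x$ lies below $z$. For upper $z$ this is condition 1 for $W'$. For lower $z$, suppose that $W'=K_*\cup U'\cup V'\cup F'$ is not below $z$. Then $x\notin V'\cup F'$ by condition 2 for $W'$. Also $x\notin U'$, either because the two leaves have the same upper ancestor or by condition 1 for $W$.

Suppose now that the selected sets shatter a $(d+1)$-set $T$. Then $T$ misses $K_*$ and lies in $U\cup V\cup F$ for some selected leaf. If $T$ contains a $d$-subset $S$ of $F$, the first property excludes the trace $S$. Otherwise $T$ contains two points $x,x'$ of $U\cup V$, which we name so that $x\in U$ or both lie in $V$. By the second property, every selected set containing $x'$ contains $x$. Both cases contradict shattering. Letting $\epsilon\to0$ in (8) proves part (a).

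### 4.4 Sharpness

The sufficiency statements in (b) and (c), and the lower bound in (d), follow from (a).

For necessity in (b), suppose that $n\alpha\le A$ for an integer $A$ and infinitely many $n$. For such $n$ choose $j$ with $n/(2A)<2^j\le n/A$. Label the points by nonzero vectors of $\mathbb F_2^j$, using each label at most $4A$ times. Let $\mathcal P$ consist of the sets whose labels sum to zero. Its density is at least $2^{-j}\ge\alpha$. Let $\mathcal H\subseteq\mathcal P$ have dimension at most $d$.

Among the sets $Z$ whose points have distinct labels, choose one with probability proportional to $\gamma^{|Z|}$, where $\gamma>0$ is a small constant. Put $R=[n]\setminus Z$, and partition $\mathcal H$ into *cells* according to the trace on $R$. A point $x$ splits a cell $c$ in two; let $c_x$ be the size of the smaller part.

Distinct members of a cell differ in at least three points, so $(|c|-1)\sum_xc_x\ge3\binom{|c|}2$. Consequently
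$$\tfrac32\left(|\mathcal H|-\mathbb E|\mathcal H_{|R}|\right)\le\mathbb E\sum_{x\in Z}\sum_cc_x\le\gamma d|\mathcal H|.$$
For the second inequality, weight each member of $\mathcal H_{|R\cup\{x\}}$ by its number of extensions in $\mathcal H$. Then $\sum_cc_x$ is the contribution to Lemma 6 of the pairs differing at $x$, and $Z$ has $\gamma$ times the probability of $Z\setminus\{x\}$.

The label classes contribute to $Z$ independently, at most one point each, and $\mathbb E|Z|\ge\gamma n/(1+4A\gamma)$. By Chebyshev's inequality and Lemma 1,
$$\frac{|\mathcal H|}{\mathbb S(n,d)}\le\frac{\left(1-\gamma/(1+4A\gamma)\right)^d}{1-2\gamma d/3}+o(1)=1-\frac{\gamma d}3+O(\gamma^2)+o(1).$$
For small $\gamma$ this is bounded away from 1, proving (b).

For every fixed $j$ and large $n$, a shortened BCH code [3, 4] has distance at least $2j+1$ and density at least $(2n)^{-j}$. If the condition in (c) fails, then for every $j$ we have $\alpha\le(2n)^{-j}$ infinitely often. By (1), $\liminf\mathfrak m(n,d,\alpha)/n^d=0$. This proves (c).

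For (d), take $j=k-1$. It suffices to show that a class of $M\ge2$ functions, with dimension at most 1 and distances at least $2k-1$, is nonconstant on at least $kM-1$ points. We use induction on $M$. Suppose that a point $x$ splits the class into parts of sizes $M',M''\ge2$. No point is nonconstant on both parts, since with $x$ it would form a shattered pair. We obtain at least $(kM'-1)+(kM''-1)+1=kM-1$ points.

Otherwise each nonconstant point separates one member from the rest, and we assign it to that member. Any two members receive at least $2k-1$ points together. So apart from the two that receive the fewest, each member receives at least $k$. The total is again at least $kM-1$. This completes the proof of Theorem 2.

*Proof of Corollary 1:* Lemma 1 gives the lower bound. For the upper bound, repeatedly remove a largest subclass of dimension at most $d$. While the remainder has density at least $\sqrt{\alpha/n}=o(\alpha)$, each class removed has size $(1-o(1))\binom nd$ by (b). After that, while the density is at least $n^{-d-1}$, each has size $\Omega(n^d)$ by (c). The last $o(|\mathcal P|/n^d)$ functions are taken singly. $\square$

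## 5 Proof of Theorem 3

### 5.1 The lower bound

We use sets of constant weight $d+t$, as in [12] and in the packings of [18]. Keep each $(d+t)$-set of $\mathcal P$ independently with probability $n^{-2}$. The number kept is binomial with mean
$$n^{-2}\binom{n-t}d\Big/\binom{d+t}d=e^{o(d)}\binom nd\Big/\binom{d+t}d,$$
which tends to infinity. For a $(d+1)$-set $T$, each of its $d$-subsets occurs as a trace with probability at most $n^{-2}$, and these events are independent. So some $(d+1)$-set is shattered with probability at most $n^{-(d+1)}$.

### 5.2 Large subclasses

For the upper bound fix $0<\epsilon<1/4$. If $t\le\epsilon d$, Lemma 1 gives the claimed bound up to a factor $e^{O(\epsilon\ln(1/\epsilon))d}$. So assume $t>\epsilon d$. Put $N=n^2$ and $r=\ln\binom nt-1$. Then $r/t\to\infty$ and $r=o(n)$.

For a class $c$, define $c_x$ as in Section 4.4 and put $p_x=c_x/|c|$. There are at most $e^{j\sum_x\eta(p_x)}$ lists of $j$ functions with prescribed numbers of ones at all points. Hence the expected number of classes $c\subseteq\mathcal P$ with $|c|\ge N$ and $\sum_x\eta(p_x)<r$ is at most $\sum_{j\ge N}(j+1)^ne^{-j}=o(1)$. Assume that there are none. Then every $c\subseteq\mathcal P$ with $|c|\ge N$ satisfies
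$$\sum_xp_x\ge(1-\epsilon)t,\qquad\sum_xp_x^{1-\epsilon}\ge\epsilon r.\tag{9}$$
The first inequality follows from the concavity of $\eta$, the estimate $r\ge n\eta(t/n)-\ln(n+1)-1$ (see [5]), and $\eta'\ge1$ on $(0,t/n]$. The second follows from $\eta(p)\le p\ln(e/p)\le p^{1-\epsilon}/\epsilon$.

### 5.3 Sampling the domain

Let $\mathcal H\subseteq\mathcal P$ have dimension at most $d$. Let $R$ contain each point independently with probability $u$, and partition $\mathcal H$ into cells according to the trace on $R$. For nondecreasing $f$ with $f(0)=0$, put
$$Z_f(u)=\mathbb E\sum_cf(|c|),\qquad A_f(u)=\mathbb E\sum_c\sum_xf(c_x).$$
Adding a point to $R$ multiplies its probability by $u/(1-u)$. Hence Lemma 6, used as in Section 4.4 with weights $f(|c|)$, gives
$$A_f(u)\le d\,\frac{1-u}u\,Z_f(u).\tag{10}$$
Differentiating the product measure gives
$$(1-u)Z_f'(u)=A_f(u)-\mathbb E\sum_c\sum_x\bigl(f(|c|)-f(|c|-c_x)\bigr).\tag{11}$$

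Take $f(j)=j^{1-\epsilon}$, and let $g(j)$ equal $f(j)$ for $j\ge N$ and zero otherwise. By (9), $A_f\ge\epsilon rZ_g$. Also $Z_f\le Z_g+N\,\mathbb E|\mathcal H_{|R}|$. Set $\delta=2d/(\epsilon r)$, so that $\delta\to0$, $\delta t=o(d)$ and $\delta n/d\to\infty$. At $u=\delta$, (10) gives $2Z_g\le Z_f$. With Lemma 1 this yields
$$Z_g(\delta)\le N\,\mathbb E|\mathcal H_{|R}|\le N\sum_{i\le d}\binom ni\delta^i\le2N\binom nd\delta^d.\tag{12}$$

For a cell with $|c|\ge N$,
$$g(|c|)-g(|c|-c_x)\ge\left(1-(1-p_x)^{1-\epsilon}\right)g(|c|)\ge(1-\epsilon)p_x\,g(|c|).$$
Put $\tau=(1-2\epsilon)t$. Then (9)–(11) give
$$Z_g'(u)\le\left(\frac du-\frac\tau{1-u}\right)Z_g(u).$$
Integrating from (12), we obtain for $\delta\le u<1$
$$Z_g(u)\le Q\,u^d(1-u)^\tau,\qquad Q\equiv2N\binom nd(1-\delta)^{-t}=e^{o(d)}\binom nd.\tag{13}$$

### 5.4 Combining

Let $\psi(j)=\min\{j,N\}$. Splitting a cell changes $\sum_c\psi(|c|)$ only if the cell has at least $N$ members, and then by at most $N$. So (11) gives $(1-u)Z_\psi'\le nNZ_g$. We have $Z_\psi(1)=|\mathcal H|$, and the estimate in (12) gives $Z_\psi(\delta)\le Q\delta^d(1-\delta)^t$. With $\sigma=(1-3\epsilon)t\le\tau-1$, (13) implies
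$$|\mathcal H|\le(1+nN)\,Q\max_{0\le u\le1}u^d(1-u)^\sigma.$$
The maximum is attained at $u=d/(d+\sigma)$. There $(1-u)^{\sigma-t}\le e^{12\epsilon d}$, while $u^d(1-u)^t\le1/\binom{d+t}d$ for every $u$. Therefore
$$|\mathcal H|\le e^{(12\epsilon+o(1))d}\binom nd\Big/\binom{d+t}d.$$
Since $\epsilon$ was arbitrary, Theorem 3 follows.

## 6 Conclusion

The probability of a property limits how far it can improve Sauer's lemma, whatever the structure of the property. For $d\ge(\ln n)^4$ and density $1/\binom nt$, the largest improvement is $\binom{d+t}d$ up to a factor $e^{O(d)}$. When also $d+t=o(n)$, a random property gives this improvement up to a factor $e^{o(d)}$. For fixed $d$, the leading constant can be lowered only at density $O(1/n)$, and the order of growth only at superpolynomially small density.

Two questions remain open. We do not know the optimal constant in Theorem 2(a) when $d,k\ge2$. We also do not know whether, in the range of Theorem 3, some property is more restrictive than a random one by a factor exponential in $d$.

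## Bibliography

[1] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194:795–815, 2021.

[2] P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 33(3):233–282, 1983.

[3] R. C. Bose and D. K. Ray-Chaudhuri. On a class of error correcting binary group codes. *Information and Control*, 3:68–79, 1960.

[4] A. Hocquenghem. Codes correcteurs d'erreurs. *Chiffres*, 2:147–156, 1959.

[5] T. M. Cover and J. A. Thomas. *Elements of Information Theory.* Wiley, second edition, 2006.

[6] N. Frankl, S. Kiselev, A. Kupavskii, and B. Patkós. VC-saturated set systems. arXiv:2005.12545, 2020.

[7] P. Frankl and J. Pach. On disjointly representable sets. *Combinatorica*, 4:39–45, 1984.

[8] G. Ge, H. Wang, Z. Xu, and Y. Zhang. Largest Sperner families with bounded VC-dimension. arXiv:2611.06860, 2026.

[9] M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. In *Proc. 58th IEEE Symposium on Foundations of Computer Science*, pages 132–143, 2017.

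[10] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory (A)*, 69:217–232, 1995.

[11] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115:248–292, 1994.

[12] S. Hu, N. Weinberger, and O. Shayevitz. On the VC-dimension of binary codes. arXiv:1703.01586, 2017.

[13] J. Kahn. Asymptotically good list-colorings. *Journal of Combinatorial Theory (A)*, 73:1–59, 1996.

[14] A. Kupavskii and D. Zakharov. Spread approximations for forbidden intersections problems. arXiv:2203.13379, 2022.

[15] N. Pippenger and J. Spencer. Asymptotic behavior of the chromatic index for hypergraphs. *Journal of Combinatorial Theory (A)*, 51:24–42, 1989.

[16] J. Ratsaby. A constrained version of Sauer's lemma. In *Mathematics and Computer Science III*, pages 543–551. Birkhäuser, 2004.

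[17] J. Ratsaby. On the VC-dimension and Boolean functions with long runs. Manuscript, April 2006.

[18] V. Rödl. On a packing and covering problem. *European Journal of Combinatorics*, 6:69–78, 1985.

[19] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory (A)*, 13:145–147, 1972.

[20] S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 41:247–261, 1972.

[21] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280, 1971.
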